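# A short proof of a corrected risk bound for hazard estimation with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted least squares deconvolution estimator of Martin-Magniette and Taupin in a parametric proportional hazard model with a mismeasured covariate. Their main theorem asserts consistency and a quadratic risk of order $\varphi_n^2$, a rate computed at the true parameter. We show that both assertions are false as printed, and we give a short proof of a corrected theorem. Under mild regularity assumptions, and with their bias and variance condition imposed uniformly in the parameter, the bounds hold up to explicit remainders, which cannot be omitted. The printed conclusions follow, for instance, when the baseline hazard and its parameter derivatives are bounded, the frequency cut-off is $O(n/\log n)$ and, for the risk bound, the largest variance term is $o(1/\log n)$. This last condition cannot be relaxed to $O(1/\log n)$.

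## 1. Introduction

Let $T$ be a failure time whose hazard function, given a real covariate $Z$, is $\eta_{\gamma^0}(t)f_{\beta^0}(Z)$. The parameter $\theta^0=(\beta^0,\gamma^0)$ is interior to a compact set $\Theta=\mathbb B\times\Gamma\subset\mathbb R^{m+p}$, and the density $g$ of $Z$ is unknown. The data are $n$ independent copies of
$$X=\min(T,C),\qquad D=\mathbb 1_{T\le C},\qquad U=Z+\varepsilon,$$
where $C$ is a censoring time and $\varepsilon$ has a known density $f_\varepsilon$.

Martin-Magniette and Taupin [4] estimate $\theta^0$ by minimizing a weighted least squares criterion, deconvolved up to a frequency $C_n$. Their Theorem 4.1 assumes that the bias and variance terms of the criterion, and of some of its derivatives, tend to zero. It concludes that the minimizer $\widehat\theta$ satisfies
$$\mathbb E\|\widehat\theta-\theta^0\|^2=o(1)\qquad\text{and}\qquad \mathbb E\|\widehat\theta-\theta^0\|^2=O(\varphi_n^2),\tag{1.1}$$
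with one and three derivatives respectively.

### 1.1. Our results

**The theorem cannot be proved in its printed generality, because both conclusions in (1.1) can fail.** Section 5 gives three counterexamples that satisfy all of its hypotheses. What we prove is a corrected version, with the same estimator and the same rate. The changes are as follows.

- The bias and variance condition is required uniformly in $\beta$. Without this, consistency fails (Example 2).
- Both bounds contain a remainder for the event that one observation has a large effect on the criterion. It cannot be omitted (Example 3). It vanishes if the baseline hazard and its parameter derivatives are bounded and $C_n=O(n/\log n)$.
- The second bound also contains a remainder for fluctuations of the criterion away from $\theta^0$. It is negligible if the largest variance term is $o(1/\log n)$, but not always if that term is $O(1/\log n)$ (Example 1).

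We also add three regularity conventions, listed in Section 2, which we do not claim to be necessary.

The proof has three steps. One conditioning argument bounds the bias and variance of every derivative of the criterion. One deviation inequality controls the criterion and its Hessian uniformly. The inequality "the criterion is no larger at $\widehat\theta$ than at $\theta^0$" then gives both conclusions. Beyond elementary probability and Fourier analysis, only Sobolev's inequality is used. Under a Fourier integrability condition, asymptotic normality for a suitable $C_n$ then reduces to a textbook theorem.

### 1.2. Previous results and ideas

The closest works are [4] and Butucea and Taupin [2], whose Theorem 3.1 is the analogous statement for regression. We know of no later proof or correction of the theorem of [4].

The argument in [4] bounds the bias and variance separately for the criterion and for its two partial gradients, each time in two norms. It then inverts a perturbed random Hessian and applies Rosenthal's inequality. Two of its steps are not justified. In Section 7.1.1, a bound on a modulus of continuity is inferred from increments between fixed points. In Section 7.1.2, point iv), an $O(\varphi_n^4)$ bound on the fourth moment of the Hessian error is inferred from an $o(1)$ bound on its second moment.

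Our Lemma 6.1 condenses and reproves Lemma 8.1 and the Hölder estimates of [4]. Bounding the supremum of a statistical random field by Sobolev's inequality is a known device; see Yoshida [7] and [8, Remark 2.2]. Truncation followed by an exponential moment bound is classical. The criterion without cut-off, which we use for asymptotic normality, is the second criterion of [2, 4], and it is also used by Dedecker, Samson and Taupin [3].

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 contains the proofs. The Appendix states the three classical results that we quote.

## 2. Model, assumptions and notations

**Notation.** We write $\psi^*(t)=\int e^{itz}\psi(z)\,dz$, and $\|\cdot\|$ is the Euclidean norm. Superscripts $(1)$ and $(2)$ denote the gradient and Hessian in the parameter, and $\partial^\alpha$ is a partial derivative in the parameter. The letters $c,M$ denote positive constants, independent of $n$ and $\theta$, which may change from line to line.

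Fix $\tau<\infty$ and a weight $W\ge0$. Put $N(t)=\mathbb 1_{X\le t,D=1}$ and $Y(t)=\mathbb 1_{X\ge t}$. The least squares criterion is $S(\theta)=\mathbb E\,\ell_\theta$, where
$$\ell_\theta=(f_\beta^2W)(Z)\int_0^\tau\eta_\gamma^2\,Y\,dt-2(f_\beta W)(Z)\int_0^\tau\eta_\gamma\,dN .$$

**Model and identifiability assumptions.**

**(H1)** The error $\varepsilon$ is independent of $(Z,T,C)$, and $T,C$ are independent given $Z$. The density $f_\varepsilon$ is bounded and $f_\varepsilon^*$ has no zero.

**(H2)** The functions $g$ and $f_{\beta^0}g$ are in $\mathbb L_2(\mathbb R)$.

**(H3)** The only zero of $S^{(1)}$ in $\Theta$ is $\theta^0$. The function $S$ is twice differentiable at $\theta^0$, and $V=S^{(2)}(\theta^0)$ is positive definite.

By (H1) and the definition of a hazard function, for measurable $a\ge0$,
$$\mathbb E\Big[\int_0^\tau a\,dN\,\Big|\,Z\Big]=f_{\beta^0}(Z)\,\mathbb E\Big[\int_0^\tau a\,\eta_{\gamma^0}Y\,dt\,\Big|\,Z\Big].\tag{2.1}$$

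**Smoothness and moment assumptions.** Derivatives and suprema in the parameter are taken on a set $\Omega\supset\Theta$ that is a finite union of compact convex sets with nonempty interior. For convex $\Theta$ take $\Omega=\Theta$. In general one may cover $\Theta$ by finitely many small closed balls. For $r=1$ or $3$, let
$$\Psi_r=\{\partial^\alpha(f_\beta^jW):\ j=1,2,\ |\alpha|\le r,\ \theta\in\Omega\},\qquad \bar\eta=\sup_{\theta\in\Omega,\,|\alpha|\le r}|\partial^\alpha\eta_\gamma| .$$

**(D$_r$)** The functions $f_\beta(z)$ and $\eta_\gamma(t)$ are $C^r$ in the parameter, and $\sup_{\psi\in\Psi_r}|\psi|\in\mathbb L_1(\mathbb R)$. Moreover $\mathbb E\xi^2<\infty$, where
$$\xi=\int_0^\tau\bar\eta^2\,dt+\int_0^\tau\bar\eta\,dN .$$

Three conventions here go beyond the printed assumptions of [4].

1. The set $\Omega$ is introduced so that derivatives control increments.
2. Condition (D$_r$) is the dominated form, up to order $r$, of their (A1), (A6), (A10), (A14) and (A15). It justifies differentiating under integrals, which is done in [4] without comment.
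3. We assume $g\in\mathbb L_2$. The proof in [4] uses this too, through the constant $\int\|f_{X,Z}(x,\cdot)\|_2\,dx\ge\|g\|_2$.

Their assumptions (A9) and (A13) are not used.

## 3. Estimation procedure

Let $K$ be a real kernel such that $K^*$ has compact support and $|1-K^*(t)|\le\mathbb 1_{|t|\ge1}$. Let $C_n\to\infty$ and $K_n^*(t)=K^*(t/C_n)$. For $\psi\in\mathbb L_1(\mathbb R)$, define
$$Q_n\psi(u)=\frac1{2\pi}\int e^{-itu}\,\frac{\psi^*(t)K_n^*(t)}{f_\varepsilon^*(-t)}\,dt .$$
This is the convolution of $\psi$ with the deconvolution kernel, which is a bounded function. Set
$$\ell_{n,\theta}=Q_n(f_\beta^2W)(U)\int_0^\tau\eta_\gamma^2\,Y\,dt-2\,Q_n(f_\beta W)(U)\int_0^\tau\eta_\gamma\,dN,\qquad S_n(\theta)=\frac1n\sum_{i=1}^n\ell^{\,i}_{n,\theta},$$
where the superscript $i$ refers to the $i$th observation. The estimator $\widehat\theta$, called $\widehat\theta_1$ in [4], is any measurable minimizer of $S_n$ on $\Theta$.

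## 4. Asymptotic properties

### 4.1. General results for the risk

The bias and variance terms of $\psi$ are
$$b_n(\psi)=\min_{q=1,2}\|\psi^*(K_n^*-1)\|_q,\qquad v_n(\psi)=\frac1n\min_{q=1,2}\Big\|\frac{\psi^*K_n^*}{f_\varepsilon^*}\Big\|_q^2 .$$
Let
$$\varphi_n^2=\sum_\psi\{b_n(\psi)^2+v_n(\psi)\},$$
where $\psi$ runs over $f_{\beta}W$, $f_{\beta}^2W$ and their first partial derivatives, all at $\beta=\beta^0$. Up to a constant, this is at most the rate in [4], where the minima over $q$ are taken after summing several terms.

Theorem 4.1 of [4] asserts (1.1) whenever
$$b_n(\psi)+v_n(\psi)\to0\quad\text{for each }\psi\in\Psi_r,\tag{4.1}$$
with $r=1$ for the first conclusion and $r=3$ for the second. We use the uniform version:

**(U$_r$)** Both $b_n=\sup_{\Psi_r}b_n(\psi)$ and $v_n=\sup_{\Psi_r}v_n(\psi)$ tend to $0$.

The influence of a single observation is measured by
$$L_n=\sup_{\theta\in\Omega,\,|\alpha|\le r}|\partial^\alpha\ell_{n,\theta}|,\qquad \pi_n(\lambda)=n\,\mathbb P(L_n>n/\lambda).$$

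**Theorem 4.1.** *Assume (H1)–(H3).*

*1) If (D$_r$) and (U$_r$) hold with $r=1$, then*
$$\mathbb E\|\widehat\theta-\theta^0\|^2\le o(1)+M\pi_n(1).$$

*2) If they hold with $r=3$, there are $c,M>0$ such that, for every sequence $\lambda_n\ge1$ with $\lambda_nv_n\to0$ and all large $n$,*
$$\mathbb E\|\widehat\theta-\theta^0\|^2\le M\big\{\varphi_n^2+v_ne^{-c\lambda_n}+\pi_n(\lambda_n)\big\}.\tag{4.2}$$
*If moreover $\pi_n(1)\to0$, then $\|\widehat\theta-\theta^0\|=O_{\mathbb P}(\varphi_n)$.*

To remove the remainders, put $a_n=\sup_{\Psi_r}\|\psi^*K_n^*/f_\varepsilon^*\|_1$ and consider three alternative conditions:

**(a)** $\bar\eta$ is bounded and $C_n=O(n/\log n)$;

**(b)** $\xi$ has moments of all orders and $C_n=O(n^{1-\delta})$ for some $\delta>0$;

**(c)** $a_n^2=O(n)$.

Condition (c) is automatic if the variance part of (U$_r$) holds with $q=1$.

**Corollary 4.1.** *In part 1) of Theorem 4.1, any one of (a), (b), (c) gives $\mathbb E\|\widehat\theta-\theta^0\|^2\to0$. In part 2), any one of them gives $\|\widehat\theta-\theta^0\|=O_{\mathbb P}(\varphi_n)$. In part 2) one also has*
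$$\mathbb E\|\widehat\theta-\theta^0\|^2=O(\varphi_n^2)$$
*if $a_n^2/n=O(\varphi_n^2)$, or if (a) or (b) holds together with*
$$v_n\log(1/\varphi_n)\to0.\tag{4.3}$$
*Condition (4.3) holds if $v_n=o(1/\log n)$ or if $v_n=O(\varphi_n^2)$.*

The case $v_n=O(\varphi_n^2)$ includes the smoothness classes of [4, Section 4.3], when their two-sided bounds (R1) hold on $\Psi_3$ with common constants. Indeed, all the $|\psi^*|$ are then comparable outside a fixed interval.

### 4.2. Sufficient conditions for $\sqrt n$-consistency

Define $\ell_{\infty,\theta}$ like $\ell_{n,\theta}$, with $K_n^*$ replaced by $1$.

**Theorem 4.2.** *Assume (H1)–(H3), (D$_1$), and $F=\sup_{\psi\in\Psi_1}|\psi^*/f_\varepsilon^*|\in\mathbb L_1(\mathbb R)$. Choose $C_n\to\infty$ so that $\int_{|t|\ge C_n}F\le n^{-2}$. Then*
$$\sqrt n(\widehat\theta-\theta^0)\xrightarrow{\mathcal L}\mathcal N(0,V^{-1}\Sigma_0V^{-1}),\qquad \Sigma_0=\mathbb E\big[\ell^{(1)}_{\infty,\theta^0}(\ell^{(1)}_{\infty,\theta^0})^\top\big].$$

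This is the limit in [4, Theorem 4.2], where $V$ is written in terms of the observations. The condition on $F$ is the $\mathbb L_1$ part of their (C1)–(C2), taken on $\Omega$. Their (C3) is not needed.

## 5. Examples

The three examples share one setting. Take $\tau=1$ and $\eta_\gamma\equiv\gamma$. Let $Z$ be uniform on $[-1,1]$, and let $C$ be uniform on $[1,2]$ and independent of $(Z,T)$. The error is Laplace, so that $1/f_\varepsilon^*(t)=1+t^2$. Take $K^*=\mathbb 1_{[-1,1]}$ and $W(z)=(\sin z/z)^2$. Finally let $\theta^0=(0,1)$, $\Omega=\Theta=[-d,d]^m\times[1-d,1+d]$, and
$$f_\beta(z)=1+\sum_{j=1}^m\beta_j\sin(jz)+h_\beta(z).$$
In each example $h_\beta=0$ for $\beta_1\le d/2$. Its $\beta$-derivatives of order at most $3$ are bounded and continuous in $\beta$, and those of order at most $2$ tend uniformly to $0$ with $d$.

Here $T$ is standard exponential and independent of $U$, and
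$$S(\theta)-S(\theta^0)=(1-e^{-1})\int(\gamma f_\beta-1)^2\,Wg\,dz .$$
Thus $V$ is a positive multiple of the Gram matrix of $\sin z,\dots,\sin mz,1$ for the weight $Wg$. Stopping the time integrals at $t\in(0,1]$ changes only the factor. Fix $d$ so small that $f_\beta\ge1/2$ and $S^{(2)}$ is positive definite on all of $\Theta$. This gives the identifiability assumptions. The moment and envelope assumptions hold because $W$ is integrable and all the functions involved are bounded. Hence (A1)–(A15) and (N1) of [4] hold, as do (H1)–(H3) and (D$_3$).

For $\beta_1\le d/2$, the transforms $\psi^*$ are uniformly bounded and supported in a fixed interval. So $\varphi_n^2=O(1/n)$, with our definition or that of [4]. Also $|S_n(\theta)|\le M_0$ for such $\beta$, with $M_0$ independent of the data and of $C_n$. Consequently
$$\mathbb E\|\widehat\theta-\theta^0\|^2\ge\frac{d^2}4\,\mathbb P\Big(\inf_\Theta S_n<-M_0\Big).\tag{5.1}$$

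**Example 1. The risk bound fails under (U$_3$) and (a), with $v_n=O(1/\log n)$.**

Let $m=1$, $s=(\beta-d/2)_+$ and $h_\beta=s^4\mathbb 1_{z>0}$. Each $\psi\in\Psi_3$ is smooth apart from a jump $J$ at $0$. Two integrations by parts give, uniformly on $\Psi_3$,
$$(1+t^2)\psi^*(t)=iJt+O(1).\tag{5.2}$$
Hence $b_n^2=O(1/C_n)$, $v_n=O(C_n^3/n)$ and $L_n=O(C_n^2)$.

By (5.2), $Q_n\psi(u)$ equals $JC_n^2G(C_nu)$ plus a function of squared $\mathbb L_2$ norm $O(C_n)$, where $G(u)=(2\pi)^{-1}\int_{-1}^1ite^{-itu}dt$. For $\theta=(\beta,1)$ we have $\ell_{n,\theta}=Q_n(f_\beta^2W)(U)$ on $\{T>1\}$. The density of $U$ is bounded below on $[-1,1]$, and $\mathbb E\ell_{n,\theta}=S(\theta)+o(1)$ by Lemma 6.1. Therefore
$$\operatorname{Var}\ell_{n,\theta}\ge cJ^2C_n^3-MC_n,\tag{5.3}$$
where $J$ is the jump of $f_\beta^2W$.

Take $\theta=(d,1)$, so that $J>0$, and $C_n^3=\kappa n/\log n$. Then (U$_3$) and (a) hold, and $v_n=O(1/\log n)$. By (5.3), $\sigma^2=\operatorname{Var}S_n(\theta)\ge c\kappa/\log n$ for large $n$, with $c$ independent of $\kappa$. The summands $\ell^{\,i}_{n,\theta}/n$ are $O(n^{-1/3})$.

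Put $x=(\tfrac12\log n)^{1/2}$, and fix $\kappa$ so large that $x\sigma>M_0+|S(\theta)|+1$ for large $n$. Kolmogorov's lower bound (Appendix, B) gives $\mathbb P(S_n(\theta)<-M_0)\ge e^{-x^2}=n^{-1/2}$. By (5.1) the risk is at least $cn^{-1/2}$, although $\varphi_n^2=O(1/n)$.

**Example 2. Consistency fails under (4.1) and (a).**

Keep $m$ and $s$ as above. Let $\Phi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $s>0$ put $h_\beta(z)=s^7\Phi(ze^{1/s})$. Its $j$th $\beta$-derivative has supremum and total variation $O(s^{7-2j})$. So $h_\beta$ has the required regularity, and $|\psi^*(t)|\le M/(1+|t|)$ on $\Psi_3$. This gives $b_n\to0$ and $L_n=O(C_n^2)$. Each fixed $\psi\in\Psi_3$ has integrable derivatives of all orders, so (4.1) holds for every $C_n\to\infty$.

Take $C_n=n^{2/5}$ and $\theta_n=(d/2+1/\log n,1)$. At $\theta_n$, replacing $\Phi(nz)$ by $\mathbb 1_{z>0}$ changes $f_\beta^2W$ by $O(1/n)$ in $\mathbb L_1$. Thus (5.2) holds for this function on $|t|\le C_n$, with $J\ge2(\log n)^{-7}$, and (5.3) gives $\operatorname{Var}S_n(\theta_n)\to\infty$.

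The mean of $S_n(\theta_n)$ and its summands $\ell^{\,i}_{n,\theta_n}/n$ are bounded. Lindeberg's theorem therefore gives $\mathbb P(S_n(\theta_n)<-M_0)\to1/2$. By (5.1), the risk does not tend to $0$.

**Example 3. Consistency fails under (U$_3$), with $v_n=O(1/n)$.**

Let $m=8$. For $k\ge k_0$, choose disjoint balls in $(d/2,d)^8$ with centres $\beta^k$ and radii $k^{-1/7}$. This is possible for large $k_0$: the balls with $2^j\le k<2^{j+1}$ fit in a cube of side $O(2^{j/8-j/7})$, and these sides are summable.

Let $\chi$ be smooth, supported in the unit ball of $\mathbb R^8$, with $\chi(0)=1$. Let $w$ be smooth and compactly supported on $\mathbb R$, with $w''=1$ on $[0,1]$. Let $z_k-1$ be the fractional part of $\sum_{j<k}1/j$. Define
$$w_k(z)=\frac{\log k}{k^2}\,w\big(k(z-z_k)\big),\qquad h_\beta=\sum_{k\ge k_0}\chi\big(k^{1/7}(\beta-\beta^k)\big)\,w_k .$$
In the Sobolev space $H^2(\mathbb R)$, the $\beta$-derivatives of order at most $3$ of the $k$th term have norm $O(k^{3/7-1/2}\log k)$, which tends to $0$. Since the balls are disjoint, $h_\beta$ has the required regularity. Since $H^2$ is an algebra, $\Psi_3$ is bounded in $H^2$. So $b_n=O(C_n^{-2})$ and $v_n=O(1/n)$ for every $C_n\to\infty$.

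Fix $n$ and the data, and let the cut-off tend to infinity. Then $Q_n\psi\to\psi-\psi''$ pointwise for each $\psi\in\Psi_3$. Hence $S_n(\beta^k,1)$ converges to
$$-\frac2n\sum_{i=1}^nW(U_i)\,w_k''(U_i)\big\{f_{\beta^k}(U_i)\min(T_i,1)-\mathbb 1_{T_i\le1}\big\}+O(1),\tag{5.4}$$
where $O(1)$ is uniform in $k$.

Let $A_n$ be the event that the $U_j$ are distinct and that $T_i>1$ and $U_i\in(1,2)$ for some $i$. Then $\mathbb P(A_n)\to1$. As the harmonic series diverges, this $U_i$ lies in $[z_k,z_k+1/k]$ for infinitely many $k$. For these $k$ we have $w_k''(U_i)=\log k$, and eventually no other $U_j$ lies in the support of $w_k$. So (5.4) is unbounded below in $k$.

On $A_n$, therefore, $\inf_\Theta S_n<-M_0$ for all sufficiently large cut-offs. By Fatou's lemma there is a deterministic $C_n\ge n$ with $\mathbb P(\inf_\Theta S_n<-M_0)\ge\mathbb P(A_n)-1/n$. By (5.1), the risk does not tend to $0$. Thus $\pi_n$ cannot be omitted from either part of Theorem 4.1.

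## 6. Proofs

### 6.1. Proof of Theorem 4.1

Let $r$ be $1$ or $3$, and assume (H1)–(H3), (D$_r$) and (U$_r$).

#### 6.1.1. Bias, variance and uniform deviation

**Lemma 6.1.** *Let $\psi\in\mathbb L_1(\mathbb R)$ with $b_n(\psi)<\infty$, and let $\zeta$ be a function of $(X,D)$ with $|\zeta|\le8\xi$. Then $\zeta\psi(Z)$ is integrable, and*
$$\big|\mathbb E[\zeta Q_n\psi(U)]-\mathbb E[\zeta\psi(Z)]\big|\le Mb_n(\psi),\qquad \mathbb E\big[(\zeta Q_n\psi(U))^2\big]\le Mnv_n(\psi).$$

*Proof.* Condition on $(X,D,Z)$, so that only $\varepsilon$ is random. By the definition of $Q_n$ and Plancherel's formula, the conditional second moment of $Q_n\psi(U)$ is at most
$$\min\{\|Q_n\psi\|_\infty^2,\ \|f_\varepsilon\|_\infty\|Q_n\psi\|_2^2\}\le Mnv_n(\psi).$$
Since $\mathbb E\xi^2<\infty$, the second bound follows.

The conditional mean of $e^{-itU}$ is $e^{-itZ}f_\varepsilon^*(-t)$. So that of $Q_n\psi(U)$ is $\psi_n(Z)$, where $\psi_n$ is the bounded function with transform $\psi^*K_n^*$. Put $g_\xi(z)=\mathbb E(\xi\mid Z=z)g(z)$. This function is integrable. It is also in $\mathbb L_2$, because (2.1) gives $g_\xi\le M(1+f_{\beta^0})g$. Hence
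$$\mathbb E\big[\xi\,|\psi_n-\psi|(Z)\big]\le\min\{\|\psi_n-\psi\|_\infty\|g_\xi\|_1,\ \|\psi_n-\psi\|_2\|g_\xi\|_2\}\le Mb_n(\psi).$$
This proves the integrability and the first bound. ∎

By (D$_r$) and dominated convergence, $\ell_{n,\theta}$ and $\mathbb E\ell_{n,\theta}$ are $C^r$ in $\theta$ and may be differentiated under the integrals. For $|\alpha|\le r$,
$$\partial^\alpha\ell_{n,\theta}=\zeta_1Q_n\psi_1(U)+\zeta_2Q_n\psi_2(U),\qquad \partial^\alpha\ell_\theta=\zeta_1\psi_1(Z)+\zeta_2\psi_2(Z),\tag{6.1}$$
with $\psi_j\in\Psi_r$ and $\zeta_j$ as in Lemma 6.1. The lemma shows that $\partial^\alpha\mathbb E\ell_{n,\theta}\to\mathbb E\,\partial^\alpha\ell_\theta$ uniformly. So $S$ is $C^r$ and $\partial^\alpha S=\mathbb E\,\partial^\alpha\ell_\theta$. Moreover, uniformly on $\Omega$,
$$|\mathbb E\,\partial^\alpha\ell_{n,\theta}-\partial^\alpha S(\theta)|\le Mb_n,\qquad \mathbb E\big[(\partial^\alpha\ell_{n,\theta})^2\big]\le Mnv_n.\tag{6.2}$$
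For $|\alpha|=1$ and $\theta=\theta^0$, only the functions defining $\varphi_n$ occur in (6.1). Since $S^{(1)}(\theta^0)=0$, adding squared bias and variance gives
$$\mathbb E\|S_n^{(1)}(\theta^0)\|^2\le M\varphi_n^2.\tag{6.3}$$

For $x>0$, let $E_n(x)$ be the event that $|\partial^\alpha(S_n-S)|\le x$ on $\Omega$ for all $|\alpha|<r$.

**Lemma 6.2.** *For each $x>0$ there are $c,M>0$ such that, if $\lambda_n\ge1$ and $\lambda_nv_n\to0$, then for large $n$*
$$\mathbb P\big(E_n(x)^c\big)\le Mv_ne^{-c\lambda_n}+\pi_n(\lambda_n).$$

*Proof.* Write $\lambda=\lambda_n$. We may assume $\pi_n(\lambda)\le1$.

*Truncation.* Let $\widetilde S_n(\theta)=n^{-1}\sum_i\ell^{\,i}_{n,\theta}\mathbb 1\{L_n^i\le n/\lambda\}$. The indicators do not depend on $\theta$, and $\widetilde S_n\equiv S_n$ outside an event of probability at most $\pi_n(\lambda)$. By (6.2) and the Cauchy–Schwarz inequality,
$$|\partial^\alpha(\mathbb E\widetilde S_n-S)|\le Mb_n+\{Mv_n\pi_n(\lambda)\}^{1/2}\le x/2$$
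for large $n$. It remains to control $u=\widetilde S_n-\mathbb E\widetilde S_n$.

*A fixed parameter.* Fix $\theta$ and $|\alpha|\le r$. Then $\Delta=\partial^\alpha u(\theta)$ has the form $\sum_i(y_i-\mathbb Ey_i)$, with independent $y_i$ satisfying $|\lambda y_i|\le1$ and $\sum_i\mathbb Ey_i^2\le Mv_n$. The inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\lambda\Delta}\le e^{M\lambda^2v_n}$. Hence
$$\mathbb E(\cosh\lambda\Delta-1)\le M\lambda^2v_n\,e^{M\lambda^2v_n}.$$
Fix $\delta>0$ and $k=m+p+1$. If $|\Delta|\ge\delta$ then, since $\lambda\ge1$,
$$(|\Delta|-\delta)^k\le k!\,e^{\lambda(|\Delta|-\delta)},\qquad \cosh\lambda\Delta-1\ge\tfrac12(1-e^{-\delta})^2e^{\lambda|\Delta|}.$$
As $\lambda v_n\to0$, it follows that for large $n$, uniformly in $\theta$,
$$\mathbb E(|\Delta|-\delta)_+^k\le M_\delta\,\lambda^2v_n\,e^{M\lambda^2v_n-\lambda\delta}\le M_\delta'\,v_ne^{-\lambda\delta/2}.\tag{6.4}$$

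*The supremum.* Equip $\Omega$ with normalized Lebesgue measure. Sobolev's inequality (Appendix, A) gives
$$\max_{|\alpha|<r}\sup_\Omega|\partial^\alpha u|\le M_\Omega\max_{|\alpha|\le r}\|\partial^\alpha u\|_{\mathbb L_k(\Omega)}.$$
Take $\delta=x/(4M_\Omega)$. If the left side exceeds $x/2$, then some $\partial^\alpha u$ has norm above $2\delta$, so that $\int_\Omega(|\partial^\alpha u|-\delta)_+^k>\delta^k$. By Markov's inequality, Fubini's theorem and (6.4), this has probability at most $Mv_ne^{-\lambda\delta/2}$. ∎

#### 6.1.2. Consistency

Write $R_\theta=\eta_\gamma(t)f_\beta(Z)$. By (2.1),
$$S(\theta)-S(\theta^0)=\mathbb E\int_0^\tau(R_\theta-R_{\theta^0})^2\,YW(Z)\,dt,\qquad S^{(1)}(\theta)=2\,\mathbb E\int_0^\tau(R_\theta-R_{\theta^0})R_\theta^{(1)}\,YW(Z)\,dt .$$
If the first expression vanishes, so does the second. By (H3), $\theta^0$ is thus the only minimizer of $S$ on $\Theta$.

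Let $B_\rho$ be the open ball of centre $\theta^0$ and radius $\rho$. By compactness, for all small $x$ we have $S>S(\theta^0)+2x$ on $\Theta\setminus B_\rho$. On $E_n(x)$, the inequality $S_n(\widehat\theta)\le S_n(\theta^0)$ then forces $\widehat\theta\in B_\rho$. Lemma 6.2 with $\lambda_n=1$ gives, for large $n$,
$$\mathbb E\|\widehat\theta-\theta^0\|^2\le\rho^2+(\operatorname{diam}\Theta)^2\{M_\rho v_n+\pi_n(1)\}.$$
Since $\rho$ is arbitrary, part 1) follows.

#### 6.1.3. Rate of convergence

Now $r=3$. Choose $\rho,\mu>0$ such that $B_\rho\subset\Theta$ and $S^{(2)}\ge3\mu I$ on $B_\rho$. Fix $x$ so small that, on $E_n(x)$, we have $\widehat\theta\in B_\rho$ and $S_n^{(2)}\ge2\mu I$ on $B_\rho$. On this event Taylor's formula gives
$$0\ge S_n(\widehat\theta)-S_n(\theta^0)\ge-\|S_n^{(1)}(\theta^0)\|\,\|\widehat\theta-\theta^0\|+\mu\|\widehat\theta-\theta^0\|^2 .$$
Thus $\|\widehat\theta-\theta^0\|\le\|S_n^{(1)}(\theta^0)\|/\mu$ on $E_n(x)$, and by (6.3),
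$$\mathbb E\big[\|\widehat\theta-\theta^0\|^2\mathbb 1_{E_n(x)}\big]\le M\varphi_n^2 .$$
The complementary event contributes at most $(\operatorname{diam}\Theta)^2\,\mathbb P(E_n(x)^c)$, so Lemma 6.2 yields (4.2). If $\pi_n(1)\to0$, then $\mathbb P(E_n(x))\to1$, and the last display gives the bound in probability. ∎

### 6.2. Proof of Corollary 4.1

The function $f_{\beta^0}W$ is not almost everywhere zero, since otherwise $S(\beta^0,\cdot)\equiv0$, contrary to (H3). As $|f_\varepsilon^*|\le1$ and $K_n^*=1$ on $(-C_n,C_n)$, we get $\varphi_n^2\ge c/n$. Also $\varphi_n\to0$. These two facts prove the last sentence of the corollary.

By (6.1), $L_n\le M\xi a_n$. By the Cauchy–Schwarz inequality on the support of $K_n^*$, $a_n^2\le MC_nnv_n$. Hence
$$\pi_n(\lambda)\le n\,\mathbb P(M\xi\,\lambda a_n/n>1),\qquad (\lambda a_n/n)^2\le M(\lambda v_n)(\lambda C_n/n).$$
Suppose that $\lambda_n=O(\log n)$ and $\lambda_nv_n\to0$. Under (a), $\xi$ is bounded, so $\pi_n(\lambda_n)=0$ for large $n$. Under (b), Markov's inequality with a high moment gives $\pi_n(\lambda_n)=O(1/n)$. Take $\lambda_n=1$ for consistency and for the bound in probability. Under (4.3), take $\lambda_n=(2/c)\log(1/\varphi_n)$ for large $n$, with $c$ from (4.2), to obtain the risk bound.

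Under (c), $\pi_n(1)\le n\,\mathbb P(M\xi>\sqrt n)\to0$ because $\mathbb E\xi^2<\infty$. Finally, Markov's inequality always gives $v_n+\pi_n(1)\le Ma_n^2/n$. This settles the case $a_n^2/n=O(\varphi_n^2)$, with $\lambda_n=1$. ∎

### 6.3. Proof of Theorem 4.2

We have $b_n\le n^{-2}$ and $a_n\le2\|F\|_1$. So (U$_1$) and (c) hold, and $\widehat\theta$ is consistent by Corollary 4.1. The choice of $C_n$ also gives
$$\sup_\theta|\ell_{n,\theta}-\ell_{\infty,\theta}|\le M\xi n^{-2}.$$
Together with (6.2), this shows that $\mathbb E\ell_{\infty,\theta}=S(\theta)$. It also shows that $\widehat\theta$ minimizes $n^{-1}\sum_i\ell^{\,i}_{\infty,\theta}$ up to $O_{\mathbb P}(n^{-2})$. By (D$_1$), the integrability of $F$ and dominated convergence, $\theta\mapsto\ell_{\infty,\theta}$ is $C^1$ with gradient bounded by $M\xi$. In view of (H3), result C of the Appendix applies on a ball around $\theta^0$ and gives the limit. ∎

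## 7. Appendix

Theorem 4.1 uses only A. Result B is used in Example 1, and result C in Theorem 4.2.

**A. Sobolev's inequality** [1, Theorem 4.12]. Let $\Omega\subset\mathbb R^{m+p}$ be compact and convex with nonempty interior, and let $k>m+p$. There is a constant $M_\Omega$ such that
$$\sup_\Omega|u|\le M_\Omega\max_{|\alpha|\le1}\|\partial^\alpha u\|_{\mathbb L_k(\Omega)}\qquad\text{for all }u\in C^1(\Omega).$$
Applying this to each piece extends it to finite unions of such sets.

**B. Kolmogorov's lower bound** [5, Theorem 5.2.2]. There are absolute constants $x_0,c_0>0$ with the following property. Let $y_i$ be independent and centred, with $|y_i|\le A$ and $\sigma^2=\sum_i\mathbb Ey_i^2>0$. If $x\ge x_0$ and $xA/\sigma\le c_0$, then $\mathbb P(\sum_iy_i<-x\sigma)\ge e^{-x^2}$.

**C. Asymptotic normality for a fixed criterion** [6, Theorem 5.23]. Let $l_\theta$ be a measurable function of one observation, almost surely differentiable at $\theta^0$, and Lipschitz near $\theta^0$ with a square integrable Lipschitz constant. Suppose that $\mathbb El_\theta$ is minimal at $\theta^0$ and has there a second-order Taylor expansion with nonsingular symmetric Hessian $V$. If $\widehat\theta$ is consistent and minimizes $n^{-1}\sum_il^{\,i}_\theta$ up to $o_{\mathbb P}(1/n)$, then
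$$\sqrt n(\widehat\theta-\theta^0)\xrightarrow{\mathcal L}\mathcal N\big(0,\ V^{-1}\,\mathbb E[l^{(1)}_{\theta^0}(l^{(1)}_{\theta^0})^\top]\,V^{-1}\big).$$

## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed. Academic Press (2003).

[2] C. Butucea and M.-L. Taupin, New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 393–421.

[3] J. Dedecker, A. Samson and M.-L. Taupin, Estimation in autoregressive model with measurement error. arXiv:1105.1310 (2011).

[4] M.-L. Martin-Magniette and M.-L. Taupin, Estimation of the hazard function in a semiparametric model with covariate measurement error. *ESAIM Probab. Stat.* **13** (2009) 87–114.

[5] W. F. Stout, *Almost Sure Convergence*. Academic Press (1974).

[6] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press (1998).

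[7] N. Yoshida, Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* **63** (2011) 431–479.

[8] N. Yoshida, Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460 (2021).
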